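# The Implicit Bias of Small Batches at the Privacy Cost of Large Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed number of steps and a fixed level of Gaussian noise, DP-SGD can train better models with small batches, but only large batches are private. Sander, Sylvestre and Durmus (2024) attributed this gap to the implicit bias of minibatch noise, and left open whether a private method can recover that bias. We prove that it can whenever the underlying gradient descent is stable, for instance near a compact manifold of minimizers at a fixed step size. Our algorithm, Spectral-GD, is a randomly reweighted full-batch method. For every loss, its privacy cost is $1+o(1)$ times the large-batch cost. Its output has asymptotically the law of the small-batch run once the batch size is much larger than $\eta\sqrt r$, where $\eta$ is the step size and $r$ the effective rank of the gradient noise. It also reproduces $T$ steps of non-private SGD in dimension $d$ from $\tilde O(\sqrt d(\eta T+\sqrt r)/\varepsilon)$ examples, which we show is optimal among all private algorithms. Finally, on a smooth problem where Spectral-GD needs $\tilde O(\sqrt d)$ examples, every tuning of DP-SGD with bounded step size needs $\tilde\Omega(d^{3/2})$.

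## 1 Introduction

Stochastic Gradient Descent (SGD) does more than save computation. The noise that comes from sampling a minibatch has a data-dependent covariance, which steers the iterates towards particular minimizers. This effect is called the implicit bias of SGD.

Differentially Private SGD (DP-SGD; Abadi et al., 2016) adds a second noise, which is isotropic. Sander et al. (2023) held this noise and the number of steps fixed, and found that ImageNet accuracy improves steadily as the batch shrinks. The small-batch runs, however, have no useful privacy guarantee. Sander et al. (2024) showed that the gap remains without clipping, and argued that the implicit bias survives the added noise. They proposed to look for large-batch methods that recover it. Their analysis of overparametrized models uses a vanishing noise and, as they point out, gives no privacy.

It is not clear that such a method should exist. Small batches are noisy because a few examples receive large weights, and large weights are also what makes an example detectable. We show that these two effects can be separated. The idea is to correlate the weights: when similar gradients receive similar weights, small weights suffice to create the covariance of a small batch. Our contributions are as follows.

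1. We introduce Spectral-GD. It has the large-batch privacy cost up to a factor $1+o(1)$ for every loss, and it reproduces the output law of every stable small-batch run with $B\gg\eta\sqrt r$ (Theorem 1).
2. We determine, up to a factor $\log(1/\delta)$, the number of examples needed to reproduce SGD privately to a fixed accuracy. It is $\sqrt d(\eta T+\sqrt r)/\varepsilon$ (Theorems 2 and 3).
3. We show that with far fewer than $d^{3/2}$ examples, a private and stable run of DP-SGD behaves like full-batch training (Proposition 2). This leads to a separation of $\sqrt d$ against $d^{3/2}$ in the loss itself (Theorem 4).

## 2 Background and Related Work

### 2.1 Differential Privacy

**Setting.** Example $i\in\{1,\dots,n\}$ is represented by its clipped gradient field $g_i:\mathbb R^d\to\mathbb R^d$, with Euclidean norm $|g_i|\le1$. The size $n$ is public. Two datasets are neighbours if one is obtained from the other by replacing one field with zero.

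**Definition 1** (Dwork et al., 2006; Mironov, 2017). Let $P,Q$ be the output laws of a mechanism on two neighbours. The mechanism is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon Q(E)+\delta$ for all neighbours and events $E$. It is $(\alpha,\rho)$-RDP if the Rényi divergence $D_\alpha(P\|Q)$ is at most $\rho$ for all neighbours.

We use three facts from Mironov (2017). The parameter $\rho$ adds under adaptive composition. An $(\alpha,\rho)$-RDP mechanism is $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. Lastly, $D_\alpha(\mathcal N(x,s^2I)\|\mathcal N(y,s^2I))=\alpha|x-y|^2/(2s^2)$.

**DP-SGD.** Fix a batch size $1\le B\le n$ and a noise multiplier $\sigma$. Put $q=B/n$ and $s=\sigma/B$. From a public $\theta_0$, the algorithm makes $T$ steps

$$\theta_{t+1}=\theta_t-\eta\Big(\frac1B\sum_{i=1}^n\xi_{t,i}\,g_i(\theta_t)+sZ_t\Big),\tag{1}$$

where the $\xi_{t,i}\sim\mathrm{Bernoulli}(q)$ and $Z_t\sim\mathcal N(0,I_d)$ are independent. When clipping is inactive this is Noisy-SGD, and for $s=0$ it is plain SGD.

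**The privacy wall.** Let

$$\mu=\frac{\sqrt T}{ns},\qquad \varepsilon_{\rm TAN}(\mu)=\frac{\mu^2}2+\mu\sqrt{2\log(1/\delta)}.$$

The full-batch run is $(\alpha,\alpha\mu^2/2)$-RDP, hence $(\varepsilon_{\rm TAN}(\mu),\delta)$-DP. We call this the large-batch cost. Sander et al. (2023) observed that it describes DP-SGD well for $\sigma\ge2$, and that the true cost explodes for small $\sigma$. The limit theorem of Bu et al. (2020) multiplies $\mu^2$ by $\sigma^2(e^{1/\sigma^2}-1)$, and Ertan and van Dijk (2026) prove lower bounds on $\sigma$. Räisä et al. (2024) explain the usefulness of large batches by their smaller variance. Scaling the step size with the batch size can preserve the dynamics (Tramèr and Boneh, 2021), but only while the larger step remains stable.

**Private Gaussian sampling.** Gaussian combinations of data points are private when the covariance is bounded below (Blocki et al., 2012; Lev et al., 2025). Drawing one private sample from an unknown Gaussian, accurately in total variation, takes $\tilde\Theta(d/\varepsilon)$ examples (Ghazi et al., 2023; Iverson et al., 2025). The implicit bias needs a weaker notion of accuracy, and this lets us go below $d$.

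### 2.2 Implicit Bias of SGD

**Motion along minimizers.** Pesme et al. (2021) described the bias of SGD for diagonal linear networks, and Sander et al. (2024) added a vanishing isotropic noise to their model. For general losses, the bias appears as a slow motion along a manifold of minimizers (Blanc et al., 2020; Z. Li et al., 2022; Shalova et al., 2024). The motion is of order one when

$$\tau=\eta^2T/B$$

is of order one. We work on this time scale.

**Injected noise.** Without privacy, Wen et al. (2020) add structured noise to large batches, and Wu et al. (2020) give the examples independent Gaussian weights. These are the closest antecedents of our algorithm. Applied to independent weights, the analysis of Lev et al. (2025) multiplies $\mu^2$ by a factor of order $1+\sigma^{-2}$, which is large for small batches. Our overhead does not depend on $\sigma$.

## 3 Recovering the implicit bias privately

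**Notations.** Let

$$\bar g=\frac1n\sum_ig_i,\qquad \Sigma=\frac1n\sum_ig_ig_i^\top,\qquad F(\theta)=\theta-\eta\bar g(\theta),\qquad\beta=\frac{1-q}B.$$

A step of (1) from $\theta$ has mean $F(\theta)$ and covariance $\Gamma(\theta)=\eta^2(\beta\Sigma(\theta)+s^2I)$. We write $F^t$ for $t$ steps of gradient descent (GD).

A model may be insensitive to most directions, as in X. Li et al. (2022). We therefore fix any matrix $0\prec M\preceq I$, and measure vectors and derivatives in the norm $\|x\|^2=x^\top Mx$. The effective dimension is $D=\operatorname{tr}M$. The reader may take $M=I$ and $D=d$. Two random models are compared through

$$\operatorname{dist}(X,Y)=\sup_f|\mathbb Ef(X)-\mathbb Ef(Y)|,$$

where $f$ ranges over $C^3$ functions that are bounded by $1$ together with their first three derivatives. Any smooth bounded test metric is a multiple of such an $f$.

### 3.1 Stable runs

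**Definition 2.** For $\Lambda\ge1$, the run (1) is *$\Lambda$-stable* if there is an open set $U\ni\theta_0$, on which the $g_i$ are $C^5$, such that:

- **(S1)** for $\theta\in U$, the open ball of radius $1/\Lambda$ around $F(\theta)$ lies in $U$;
- **(S2)** on $U$, the derivatives of orders 1 to 3 of each $g_i$, and of orders 1 to 5 of $F^t$ for $t\le T$, are bounded by $\Lambda$;
- **(S3)** $\tau+\eta^2Ts^2D\le\Lambda$.

Its gradient noise has *rank $r$ up to $\omega$* if, for all $\theta\in U$, the eigenvalues of $\Sigma(\theta)$ beyond the $r\ge1$ largest sum to at most $\omega$.

Conditions (S1) and (S2) involve only the gradients and noiseless GD. Condition (S3) allows each noise to move the model by a constant. Throughout, $C$ and $c$ denote positive constants that depend at most on $\Lambda$.

**Proposition 1.** *Conditions (S1) and (S2) hold in the following cases.*

*(a) The derivatives of orders 1 to 5 of the $g_i$ are bounded by $K$ on $\mathbb R^d$. Then $\Lambda$ depends only on upper bounds for $K$ and $\eta TK$.*

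*(b) $M=I$, $\bar g=\nabla L$, and GD from $\theta_0$ converges to a compact smooth manifold $\mathcal Z$ of minimizers, without boundary. The $g_i$ are smooth near $\mathcal Z$ and near this orbit. On $\mathcal Z$, the kernel of $\nabla^2L$ is the tangent space and the other eigenvalues lie in $(0,2/\eta)$. Then $\Lambda$ does not depend on $T$, $B$ or $s$.*

*Proof.* See Appendix A.1. ∎

In a stable run, the output is determined by the first two moments of the noise, even when the noise comes in rare bursts.

**Lemma 1.** *Consider a $\Lambda$-stable run and a Markov chain $\vartheta_{t+1}=F(\vartheta_t)+N'_t$ with $\vartheta_0=\theta_0$. Suppose that, given $\vartheta_t=\theta\in U$, the noise $N'_t$ is centred, $\mathbb E\|N'_t\|^3\le m$, and its covariance $\Gamma'(\theta)$ is such that $M^{1/2}(\Gamma'(\theta)-\Gamma(\theta))M^{1/2}$ has trace norm at most $\nu$. Then*

$$\operatorname{dist}(\vartheta_T,\theta_T)\le C\,(T\nu+Tm+T^{-1/2}).$$

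*Proof.* See Appendix A.2. ∎

### 3.2 Private DP-SGD loses the bias

Call a tuning of DP-SGD *private* if its sequence of iterates is $(1,\frac1{4n})$-DP for every loss. This is the kind of statement that a privacy accountant certifies.

**Proposition 2.** *Every private tuning satisfies, with an absolute constant,*

$$\tau\le C\sqrt{\eta n}\,\big(\eta^2Ts^2\log 2n\big)^{3/4}.\tag{2}$$

*If the run is also $\Lambda$-stable, its output is within distance $C\big(\sqrt{\eta n}\,(\log(2n)/D)^{3/4}+T^{-1/2}\big)$ of the output of the full-batch run with the same $\eta,T,s$.*

*Proof.* Inequality (2) is proved in Appendix B.1. For the second claim, apply Lemma 1 to the full-batch run. It has $T\nu\le\tau$ and $Tm\le CT^{-1/2}$. Then bound $\tau$ by (2) and (S3). ∎

Up to logarithms, then, no private batch size retains the minibatch bias when $n\ll D^{3/2}/\eta$.

### 3.3 Spectral-GD

A natural way to restore the missing noise is to add $\sqrt\beta\,\Sigma^{1/2}Z$ to the full gradient. The square root has infinite slope at zero, so one example pointing in a new direction changes it too much. We cap the slope by using

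$$\varphi_\lambda(x)=\min\{\sqrt x,\;x/\sqrt\lambda\}.$$

We also save privacy by injecting this noise rarely, with a larger amplitude. Given $\lambda,s_0,s_1>0$ and $p\in(0,1]$, Spectral-GD starts from $\vartheta_0=\theta_0$ and iterates

$$\boxed{\vartheta_{t+1}=\vartheta_t-\eta\Big[\bar g(\vartheta_t)+s_0Z_t+\frac{c_t}{\sqrt p}\Big(\sqrt\beta\,\varphi_\lambda(\Sigma(\vartheta_t))Z'_t+s_1Z''_t\Big)\Big]}\tag{3}$$

Here $c_t\sim\mathrm{Bernoulli}(p)$, the vectors $Z_t,Z'_t,Z''_t$ are standard Gaussian, and all are independent. The function $\varphi_\lambda$ acts on eigenvalues.

The new term is a reweighting of the examples:

$$\varphi_\lambda(\Sigma)Z'=\frac1n\sum_i\big\langle g_i,\max(\Sigma,\lambda)^{-1/2}Z'\big\rangle\,g_i .$$

Each weight has variance at most $1/\lambda$. Independent weights would need variance $n$ to produce the covariance $\Sigma$.

**Proposition 3.** *Let $a=1/(n^2B\lambda s_1^2)$. For arbitrary fields with $|g_i|\le1$, and every $\alpha>1$ with $\alpha^2a\le\frac12$, the sequence of iterates of (3) is $(\alpha,\rho)$-RDP with*

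$$\rho=\alpha T\Big(\frac1{2n^2s_0^2}+pa\Big).$$

*Proof.* Fix the current iterate, and let $\Sigma,\Sigma'$ come from neighbours, so that $\|\Sigma-\Sigma'\|_F\le1/n$. Put $H=\varphi_\lambda(\Sigma)-\varphi_\lambda(\Sigma')$. Let $(x_j,e_j)$ and $(x'_k,e'_k)$ be orthonormal eigendecompositions of the two matrices. Since $\varphi_\lambda$ is $\lambda^{-1/2}$-Lipschitz, a classical computation (Kittaneh, 1985) gives

$$\|H\|_F^2=\sum_{j,k}\big(\varphi_\lambda(x_j)-\varphi_\lambda(x'_k)\big)^2\langle e_j,e'_k\rangle^2\le\frac{\|\Sigma-\Sigma'\|_F^2}\lambda\le\frac1{\lambda n^2}.$$

The next iterate is a function of two independent releases. The first is $\bar g+s_0Z_t$, whose divergence is at most $\alpha/(2n^2s_0^2)$. The second consists of $c_t$, $Z'_t$ and, when $c_t=1$, the vector $\sqrt\beta\varphi_\lambda(\Sigma)Z'_t+s_1Z''_t$. Conditioning on $c_t$ and $Z_t'$ shows that its divergence satisfies

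$$e^{(\alpha-1)D_\alpha}=1-p+p\,\mathbb E\exp\Big(\frac{\alpha(\alpha-1)\beta|HZ'_t|^2}{2s_1^2}\Big)=1-p+p\prod_j(1-y_j)^{-1/2},$$

where the $y_j\ge0$ are the eigenvalues of $\alpha(\alpha-1)\beta H^2/s_1^2$. Their sum $y$ is at most $\alpha(\alpha-1)a\le\frac12$. The product is therefore at most $(1-y)^{-1/2}\le1+y$, and $D_\alpha\le p\alpha a$. Composing over $T$ steps finishes the proof. ∎

**Proposition 4.** *Consider a $\Lambda$-stable run whose noise has rank $r$ up to $\omega$. Suppose that the excess variance $x=\eta^2TD(s_0^2+s_1^2-s^2)$ lies in $[0,1]$. Then*

$$\operatorname{dist}(\vartheta_T,\theta_T)\le C\Big(\tau\min\{\omega+r\lambda,\;D\lambda\}+x+(pT)^{-1/2}\Big).$$

*Proof.* The noise in (3) is centred, with covariance $\eta^2(\beta\varphi_\lambda(\Sigma)^2+(s_0^2+s_1^2)I)$. For $y\ge0$ we have $0\le y-\varphi_\lambda(y)^2\le\min\{y,\lambda\}$. So $\Sigma-\varphi_\lambda(\Sigma)^2$ is positive semidefinite, with trace at most $\omega+r\lambda$ and operator norm at most $\lambda$. In Lemma 1 we may thus take $T\nu=\tau\min\{\omega+r\lambda,D\lambda\}+x$.

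A centred Gaussian vector $G$ satisfies $\mathbb E\|G\|^3\le3(\mathbb E\|G\|^2)^{3/2}$, and $\mathbb E(c_t/\sqrt p)^3=p^{-1/2}$. By (S3) we may take $m=Cp^{-1/2}T^{-3/2}$. ∎

We can now state the main result.

**Theorem 1.** *Let $s>0$ and $T^{-1/2}\le\kappa\le\frac12$. Run Spectral-GD with*

$$s_0^2=(1-\kappa)s^2,\qquad s_1^2=\kappa s^2,\qquad p=\frac1{\kappa^2T},\qquad\lambda=\frac1{\kappa^4TB}.$$

*(i) For every loss, the iterates are $(\alpha,(1+4\kappa)\alpha\mu^2/2)$-RDP whenever $2\kappa^3\alpha^2\mu^2\le1$. If $2\kappa^3(\mu+\sqrt{2\log(1/\delta)})^2\le1$, they are $(\varepsilon,\delta)$-DP with*

$$\boxed{\varepsilon=\varepsilon_{\rm TAN}\big(\sqrt{1+4\kappa}\,\mu\big)}$$

*(ii) If the run (1) is $\Lambda$-stable and its noise has rank $r$ up to $\omega$, then*

$$\boxed{\operatorname{dist}(\vartheta_T,\theta_T)\le C\Big(\kappa+\omega+\frac{\eta^2r}{\kappa^4B^2}\Big)}$$

*(iii) For every $\Lambda$-stable run, whatever its rank, $\operatorname{dist}(\vartheta_T,\theta_T)\le C\big(\kappa+1/(\kappa^4T\sigma^2)\big)$.*

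*Proof.* In Proposition 3 we have $a=\kappa^3\mu^2$ and $pTa=\kappa\mu^2$. Hence

$$\rho=\frac{\alpha\mu^2}2\Big(\frac1{1-\kappa}+2\kappa\Big)\le(1+4\kappa)\frac{\alpha\mu^2}2.$$

Taking $\alpha=1+\sqrt{2\log(1/\delta)}/(\sqrt{1+4\kappa}\,\mu)$ completes (i).

In Proposition 4 we have $x=0$, $(pT)^{-1/2}=\kappa$ and $\tau\lambda=\eta^2/(\kappa^4B^2)$. This gives (ii). It also gives (iii), because (S3) implies $\eta^2D/B^2\le\Lambda/(T\sigma^2)$. ∎

**Implicit bias.** Let $T\to\infty$, $\omega\to0$ and $B/(\eta\sqrt r)\to\infty$, with $\kappa\to0$ slowly enough. The privacy overhead and the distance to the small-batch run then both vanish, however small $\sigma$ is. Without any rank assumption, (iii) moves the privacy wall from $\sigma\approx1$ to $\sigma\approx T^{-1/2}$. The algorithm uses the step size and the number of steps of the original run, and needs no knowledge of $r$, $M$ or $\Lambda$.

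### 3.4 Optimal sample complexity

We now allow any $s\ge0$, which includes non-private SGD, and ask how many examples are needed at a given $(\varepsilon,\delta)$.

**Theorem 2.** *Let $\varepsilon\le1$, $\delta\le1/e$ and $T^{-1/2}\le\kappa\le\frac12$. Suppose that*

$$\boxed{n\ \ge\ \frac{5\log(1/\delta)}{\kappa^2\varepsilon}\,\sqrt D\,\big(\eta T+\sqrt{\tau r}\big)}$$

*Take $s_1^2=\kappa/(\eta^2TD)$, $s_0^2=s^2+s_1^2$, $p=1/(\kappa^2T)$ and $\lambda=\kappa/r$. Then Spectral-GD is $(\varepsilon,\delta)$-DP for every loss. On every $\Lambda$-stable run with noise of rank $r$ up to $\omega$, it satisfies $\operatorname{dist}(\vartheta_T,\theta_T)\le C(\kappa+\omega)$.*

*Proof.* Put $\ell=\log(1/\delta)\ge1$ and $\alpha=1+2\ell/\varepsilon\le3\ell/\varepsilon$. Here $a=\tau rD/(n^2\kappa^2)$. Both $a$ and $\rho/\alpha$ are at most

$$\frac{\eta^2T^2D}{2n^2\kappa}+\frac{\tau rD}{n^2\kappa^4}\le\frac{\varepsilon^2}{25\ell^2}.$$

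So $\alpha^2a\le\frac12$ and $\rho\le\varepsilon/2$, while $\ell/(\alpha-1)=\varepsilon/2$. This proves privacy. Accuracy follows from Proposition 4 with $x=2\kappa$. ∎

The term $\eta T\sqrt D$ pays for following the mean gradient, and the term $\sqrt{\tau rD}$ pays for the minibatch noise. Both are necessary, even for algorithms that release only a final model.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $M=I$, $\theta_0=0$, $\tau=1$, $B\le n/2$ and $\eta^2Ts^2d\le1$. Let $0<\omega\le\frac1{16}$, $d\ge1/(c\omega)$, $1\le r\le d$, $\varepsilon\le1$ and $\delta\le c\sqrt\omega/n$. Suppose that the output of an $(\varepsilon,\delta)$-DP algorithm is within distance $c$ of $\theta_T$ on every 2-stable run with noise of rank $r$ up to $\omega$. Then*

$$\boxed{n\ \ge\ \frac{c\,\omega}\varepsilon\,\sqrt d\,\big(\eta T+\sqrt r\big)}$$

*Proof.* The hard datasets consist of clusters of gradients. The output of SGD has a constant part of its mass in the span of the cluster centres, and a tracing argument shows that a private output cannot. The full proof is in Appendices B.2 and B.3. ∎

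For small fixed $\kappa$ and $\omega$, Theorems 2 and 3 match up to the factor $\log(1/\delta)$.

The batch threshold of Theorem 1 is also optimal. When $\tau=\eta^2Ts^2d=1$, we have $n=B\sqrt d/(\eta\mu)$, so Theorem 3 forces $B\ge c\omega(\mu/\varepsilon)\,\eta\sqrt r$. At the large-batch cost, $\mu/\varepsilon$ is of order $1/\sqrt{\log(1/\delta)}$.

## 4 A separation from DP-SGD

Losing the minibatch noise can increase the loss itself, and retuning DP-SGD does not help. Let $n$ be even and let $u$ be a unit vector. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Start from $\theta_0=0$, with losses

$$\ell_i(\theta)=\tfrac12(-1)^i\langle u,\theta\rangle-\varsigma f(\theta),\qquad f(\theta)=\chi(|\theta-2u|^2).$$

The mean loss is $L=-\varsigma f$. It is flat except for one well, and only the gradient noise points towards that well.

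**Theorem 4.** *There are absolute constants $\varsigma,c,C>0$ such that the following holds.*

*(i) If $n\ge C\sqrt d\log(4n)$, then Spectral-GD, with parameters independent of $u$, is $(1,\frac1{4n})$-DP and attains $\mathbb EL(\vartheta_T)\le-c$.*

*(ii) Let $d\to\infty$ with $n\log^{3/2}(2n)=o(d^{3/2})$. Take any private tuning of DP-SGD with step size at most $1$, and with arbitrary batch size, noise multiplier, clipping threshold and number of steps. With probability $1-o(1)$, all its iterates have $L=0$.*

*Proof.* (i) Consider (1) with $\eta=1$, $B=T$, $s=0$ and $n\ge2T$. Set $\varsigma=T^{-2}$, where $T$ is a large constant. Then $|\nabla\ell_i|\le1$. By Proposition 1(a), the run is stable with an absolute $\Lambda$. Its noise has rank 2 up to $0$.

We can write $\theta_T=Su+W$, where $W$ collects the contributions of $f$ and $\mathbb E|W|\le C/T$. The scalar $S$ is centred, has variance $(1-q)/4\ge1/8$, and is a sum of independent terms bounded by $1/T$. By the Berry–Esseen theorem, $\mathbb Ef(\theta_T)\ge c_0$ for an absolute $c_0>0$ and all large $T$.

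Apply Theorem 2 with a small absolute $\kappa$, and fix $T\ge\kappa^{-2}$. This gives $\mathbb Ef(\vartheta_T)\ge c_0/2$.

(ii) Until it enters the ball $|\theta-2u|<1$, DP-SGD follows a random walk $W_t$. For any clipping threshold, this walk has the form (1) with $g_i=\pm u$, a step size $\eta\le1$, and a noise multiplier at least as large as the original one. Inequality (2) holds for every prefix of a private run and for every step size, and it remains true when $s$ increases. It therefore applies to $W_t$.

Fix $J>1$, and let $t_0\ge0$ be the last time in the run with $\eta^2t_0s^2d\le J$. Entering the ball requires $\langle u,W_t\rangle\ge1$. By Kolmogorov's inequality and (2), this happens by time $t_0$ with probability at most

$$\eta^2t_0/B+J/d\le C\sqrt n\,\big(J\log(2n)/d\big)^{3/4}+J/d=o(1).$$

Entering the ball also requires $|W_t^\perp|\le1$, where $W_t^\perp$ is the component orthogonal to $u$. This component is an isotropic Gaussian walk in dimension $d-1\ge3$, so $1/|W^\perp_t|$ is a supermartingale for $t\ge1$. If the run continues after $t_0$, the probability of a later entry is at most $\mathbb E|W^\perp_{t_0+1}|^{-1}\le2/\sqrt J$. Let $d\to\infty$ and then $J\to\infty$. ∎

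## 5 Conclusion

For stable runs, the conflict between small batches and privacy comes from the way DP-SGD generates its gradient noise. Two points follow from our results.

- The implicit bias depends on the covariance of the noise. Correlated weights on a full batch can supply this covariance at a vanishing additional privacy cost.
- The limit on this approach is set by the rank of the noise. Batches much larger than $\eta\sqrt r$ can be reproduced at the large-batch cost and, up to a logarithmic factor, smaller ones cannot be in general.

## 6 Discussion

**On optimization.** Our accuracy bounds require stability, and their constants grow at least exponentially with $\Lambda$. They do not cover $\tau\gg1$, transitions between basins, or long runs along unbounded sets of minimizers such as those of diagonal linear networks. Clipping must be inactive on $U$ or replaced by a smooth version. We have run no experiments, and we do not claim that ImageNet training is stable in our sense.

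**On privacy and computation.** The privacy bounds hold for arbitrary losses, with hard clipping and with all iterates released. A failure of stability can therefore affect only accuracy. Spectral-GD uses full gradients. In Theorem 1 it also evaluates a matrix function $\kappa^{-2}$ times in expectation over the whole run. We have not optimized this computation or the powers of $\kappa$.

# Supplementary Materials

## A Stable runs

### A.1 Proof of Proposition 1

**(a)** Take $U=\mathbb R^d$. Let $J_t$ be the supremum norm of the $k$-th derivative of $F^t$. Differentiating $F^{t+1}=F^t-\eta\,\bar g\circ F^t$ gives

$$J_{t+1}\le(1+\eta K)J_t+\eta KP,$$

where $P$ is a fixed polynomial in the bounds for orders $1,\dots,k-1$. Induction on $k$ and Grönwall's inequality conclude.

**(b)** The argument is of the kind used by Falconer (1983) for the limit map. Near $\mathcal Z$, use charts $(x,y)$, where $x$ is a coordinate on $\mathcal Z$ and $y$ is the normal displacement in an orthonormal frame. Since $F$ fixes $\mathcal Z$ pointwise,

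$$F(x,y)=\big(x+A_1(x,y)y,\;A_2(x,y)y\big)$$

with smooth matrices $A_1,A_2$. The matrix $A_2(x,0)$ is $I-\eta\nabla^2L$ restricted to the normal space. By compactness, $\|A_2\|_{\rm op}\le\gamma<1$ on a thin tube around $\mathcal Z$. This tube satisfies (S1). Along an orbit, $|y_t|\le\gamma^t|y_0|$ and $x_t$ moves by $O(|y_0|)$. So if the tube is thin enough, each orbit stays in a fixed compact part of one of finitely many charts.

We show by induction on $k$ that the derivatives of order $k$ of $x_t$ with respect to $(x_0,y_0)$ are uniformly bounded, and that those of $y_t$ decay geometrically. This holds for $k=0$. Let $(X_t,Y_t)$ be a derivative of order $k\ge1$. When we differentiate $A_1y$ or $A_2y$, every term other than $A_1Y_t$ or $A_2Y_t$ contains a derivative of $y_t$ of order less than $k$. Hence, for some $K$ and $\gamma_1<1$ independent of $t$,

$$|X_{t+1}|\le|X_t|+K|Y_t|+K\gamma_1^t(1+|X_t|+|Y_t|),$$

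$$|Y_{t+1}|\le\gamma|Y_t|+K\gamma_1^t(1+|X_t|+|Y_t|).$$

The quantity $\Psi_t=1+|X_t|+K|Y_t|/(1-\gamma)$ satisfies $\Psi_{t+1}\le(1+K'\gamma_1^t)\Psi_t$, so it is bounded. The second inequality then gives geometric decay of $Y_t$. This proves (S2) on the tube.

The orbit of $\theta_0$ enters the tube after finitely many steps. Add to $U$ a small ball around each earlier iterate. Choose the radii backwards in time, so that $F$ maps each closed ball into the next open ball or into the tube. Conditions (S1) and (S2) persist with a larger $\Lambda$. ∎

### A.2 Proof of Lemma 1

We use Lindeberg's replacement method, in the form used for weak errors by Talay and Tubaro (1990). The point is to obtain constants that are independent of $d$ and of $\eta T$.

We need two inequalities for Hilbert-valued variables (Pinelis, 1994). Write $\|X\|_b=(\mathbb E\|X\|^b)^{1/b}$ for $b\ge2$. Martingale differences satisfy Burkholder's inequality,

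$$\Big\|\sum_jX_j\Big\|_b^2\le C_b\sum_j\|X_j\|_b^2.$$

Independent centred variables satisfy Rosenthal's inequality,

$$\Big\|\sum_jX_j\Big\|_b\le C_b\Big[\Big(\sum_j\|X_j\|_2^2\Big)^{1/2}+\Big(\sum_j\|X_j\|_b^b\Big)^{1/b}\Big].$$

In both, the constant depends only on $b$. Below, $C_b$ may also depend on $\Lambda$.

**A truncated chain.** The noise of (1) at step $j$ is

$$N_j(\theta)=-\eta\Big(\frac1B\sum_i(\xi_{j,i}-q)g_i(\theta)+sZ_j\Big).$$

Put $v=\eta^2(1/B+s^2D)$, so that $Tv\le\Lambda$. For $\theta\in U$, $0\le k\le3$ and unit vectors $h_1,\dots,h_k$, the vector $\nabla^kN_j(\theta)[h_1,\dots,h_k]$ is centred. Rosenthal's inequality, (S2), $B\ge1$ and Gaussian moment bounds give

$$\big\|\nabla^kN_j(\theta)[h_1,\dots,h_k]\big\|_b\le C_b\sqrt v.\tag{4}$$

Let $R(x)=x/\sqrt{1+\Lambda^2\|x\|^2}$. Then $\|R(x)\|<1/\Lambda$, $\|R(x)\|\le\|x\|$ and $\|R(x)-x\|\le C\min\{\|x\|^2,\|x\|^3\}$. The derivatives of $R$ of orders 1 to 5 are bounded by $C$. For $\theta\in U$, define

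$$X_0=\theta,\qquad X_{j+1}=F(X_j)+R(N_j(X_j)).$$

By (S1) this chain stays in $U$. Fix a test function $f$ and put $u_t(\theta)=\mathbb Ef(X_t)$.

**Step 1: for $t\le T$, the derivatives of $u_t$ up to order 3 are bounded by $C$ on $U$.**

For $0\le l<T$, define on $U\times\mathbb R^d$

$$G_l(\theta,x)=F^l\big(F(\theta)+R(x)\big)-F^{l+1}(\theta).$$

Telescoping gives

$$X_t=F^t(\theta)+\sum_{j<t}G_{t-1-j}\big(X_j,N_j(X_j)\big).\tag{5}$$

By (S2), the derivatives of $G_l$ of orders 1 to 5 are bounded by $C$. Also $G_l(\theta,0)=0$. Taylor's formula with integral remainder yields

$$G_l(\theta,x)=A_l(\theta)x+Q_l(\theta,x)[x,x],$$

where $A_l$, $Q_l$ and their derivatives up to order 3 are bounded by $C$.

Consider a derivative of order at most 3 of $\theta\mapsto G_l(\theta,N_j(\theta))$, in fixed unit directions. By (4) and Hölder's inequality, it is the sum of two terms. The term from $A_l$ is centred and has $L^b$ norm at most $C_b\sqrt v$. The term from $Q_l$ has $L^b$ norm at most $C_bv$.

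Fix a unit vector $h$, and let $J^k_t=\partial_h^kX_t$. We prove by induction on $k\in\{1,2,3\}$ that $\sup_{t\le T}\|J^k_t\|_b\le C_b$ for all $b\ge2$.

Differentiate (5) $k$ times. The $j$-th summand becomes a sum of derivatives of the kind just described, taken at $X_j$ in directions $J_j^{k_1},\dots,J_j^{k_a}$ with $k_1+\dots+k_a=k$. One of these terms is linear in $J^k_j$. The others involve only lower orders, which are controlled by the induction hypothesis and Hölder's inequality.

The random field $N_j$ is independent of $X_j$ and its derivatives. So for fixed $t$, the centred terms form a martingale difference sequence in $j$. Apply Burkholder's inequality to them, and the triangle and Cauchy–Schwarz inequalities to the remaining terms:

$$\|J_t^k\|_b^2\le C_b+C_b(v+Tv^2)\sum_{j<t}\big(1+\|J_j^k\|_b^2\big).$$

Since $Tv\le\Lambda$, Grönwall's inequality closes the induction.

For fixed $t$, the derivatives of $X_t$ of orders 1 to 3 have deterministic bounds, so we may differentiate $u_t$ under the expectation. The chain rule gives $|\partial_h^ku_t|\le C$, and polarization gives the claim.

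**Step 2: replacement.**

Let $E_t$ be the event that $\|N'_j\|<1/\Lambda$ for all $j<t$. On $E_t$ we have $\vartheta_t\in U$. By Markov's inequality, $\mathbb P(E_T^c)\le\Lambda^3Tm$. Put

$$w_t=\mathbb E\big[u_{T-t}(\vartheta_t)\mathbf 1_{E_t}\big].$$

Condition on a past in $E_t$ with $\vartheta_t=\theta$. Write $u=u_{T-t-1}$ and $y=F(\theta)$, and let $P(x)$ be the second-order Taylor polynomial of $x\mapsto u(y+x)$ at $0$. By Step 1 and (S1), for every $x\in\mathbb R^d$,

$$\big|u(y+x)\mathbf 1_{\|x\|<1/\Lambda}-P(x)\big|\le C\|x\|^3,\qquad\big|u(y+R(x))-P(x)\big|\le C\|x\|^3.$$

Both $N'_t$ and $N_t(\theta)$ are centred. Therefore

$$\big|\mathbb EP(N'_t)-\mathbb EP(N_t(\theta))\big|=\tfrac12\big|\operatorname{tr}\big(\nabla^2u(y)(\Gamma'(\theta)-\Gamma(\theta))\big)\big|\le C\nu.$$

Since $u_{T-t}(\theta)=\mathbb Eu(y+R(N_t(\theta)))$, these bounds and (4) give $|w_{t+1}-w_t|\le C(\nu+m+v^{3/2})$. Summing over $t$ and adding $\mathbb P(E_T^c)$, we obtain

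$$|\mathbb Ef(\vartheta_T)-u_T(\theta_0)|\le CT(\nu+m+v^{3/2}).$$

The same bound applies to the run (1) itself, with $\nu=0$ and $m=Cv^{3/2}$. The triangle inequality and $Tv^{3/2}\le\Lambda^{3/2}T^{-1/2}$ complete the proof. ∎

## B Lower bounds

All constants in this appendix are absolute.

### B.1 Proof of inequality (2)

Compare the all-zero dataset with its neighbour in which $g_1$ is a constant unit vector. Along this vector, the iterates reveal $T$ independent draws from

$$P=\mathcal N(0,\sigma^2)\qquad\text{or}\qquad Q=(1-q)P+q\,\mathcal N(1,\sigma^2).$$

Apply privacy to the event that the first draw is at least $1$. This excludes $\sigma=0$ and gives $q/2\le e^{1-1/(2\sigma^2)}+1/(4n)$. Since $q\ge1/n$,

$$\sigma^{-2}\le\ell:=2\log(4en).$$

The total variation distance for one draw therefore satisfies

$$\mathrm{TV}(P,Q)\ge cq\min\{1,1/\sigma\}\ge\frac{cq}{\sigma\sqrt\ell}.$$

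Privacy implies $1-\mathrm{TV}(P^{\otimes T},Q^{\otimes T})\ge(1-\frac1{4n})/e\ge\frac14$. On the other hand, Le Cam's inequalities give

$$1-\mathrm{TV}(P^{\otimes T},Q^{\otimes T})\le\Big(\int\sqrt{dP\,dQ}\Big)^T\le e^{-T\,\mathrm{TV}(P,Q)^2/2}.$$

Hence $\mu=q\sqrt T/\sigma\le C\sqrt\ell$. Inserting the bounds on $\mu$ and $\sigma^{-1}$ in the identity

$$\tau=\sigma^{-1}\sqrt{\eta n\mu}\,(\eta^2Ts^2)^{3/4}$$

proves (2). ∎

### B.2 A tracing lemma

The following lemma belongs to the fingerprinting method (Bun et al., 2014; Cai et al., 2021), which Dwork et al. (2014) applied to principal subspaces. Here the algorithm outputs a single random vector whose mean may be zero, so we use a quadratic statistic.

Let $1\le k\le N$ and $\zeta>0$. Draw $u_1,\dots,u_k,z_1,\dots,z_N$ independently from $\mathcal N(0,I/d)$. Assign each $i\le N$ to a cluster $j(i)\le k$ as evenly as possible, so that the cluster sizes satisfy $m_j\le2N/k$. Put

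$$y_i=u_{j(i)}+\zeta z_i.$$

**Lemma 2.** *Let $\varepsilon\le1$. Let $V$, with $|V|\le1$, be computed from $y=(y_i)$ by a mechanism that is $(4\varepsilon,32\delta)$-DP under the replacement of one $y_i$. Then*

$$\sum_{j\le k}\mathbb E\langle V,u_j\rangle^2\le\frac{2k}d+C\Big(\frac{N^2\varepsilon^2}{\zeta^2dk}+\frac{N\delta}\zeta\Big).$$

*Proof.* Put $a_j=\mathbb E\langle V,u_j\rangle^2$ and $w_j=u_j-\zeta^{-1}\sum_{j(i)=j}z_i$. The vector $w_j$ is uncorrelated with every $y_i$. The Gaussian pair $(u_j-\mathbb E[u_j|y],\,w_j)$ is therefore independent of $(y,V)$, and its cross-covariance is $I/d$. It follows that $\mathbb E\langle V,u_j\rangle\langle V,w_j\rangle=\mathbb E|V|^2/d$. Thus

$$a_j\le\frac1d+\frac1\zeta\sum_{j(i)=j}\mathbb EX_i(V),\qquad X_i(x)=\langle x,u_j\rangle\langle x,z_i\rangle.\tag{6}$$

Let $V'$ be the output when $z_i$ is replaced in $y_i$ by an independent copy. Condition on all the Gaussian vectors, and apply privacy to the positive and negative parts of $X_i$. These are bounded by $|u_j||z_i|$ on the unit ball. After averaging,

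$$\mathbb EX_i(V)\le\mathbb EX_i(V')+(e^{4\varepsilon}-1)\,\mathbb E|X_i(V')|+64\delta\,\mathbb E|u_j||z_i|.$$

The vector $z_i$ is independent of $(V',u_j)$, and this pair has the law of $(V,u_j)$. So $\mathbb EX_i(V')=0$ and $\mathbb E|X_i(V')|\le\sqrt{a_j/d}$. Also $\mathbb E|u_j||z_i|\le1$. Substituting in (6),

$$a_j\le\frac1d+\frac{Cm_j}\zeta\Big(\varepsilon\sqrt{a_j/d}+\delta\Big)\le\frac1d+\frac{a_j}2+\frac{C^2m_j^2\varepsilon^2}{2\zeta^2d}+\frac{Cm_j\delta}\zeta.$$

Rearrange and sum over $j$, using $\sum_jm_j=N$ and $\sum_jm_j^2\le2N^2/k$. ∎

### B.3 Proof of Theorem 3

We use linear losses, so that the $g_i$ are constant vectors. Every such run is 2-stable with $U=\mathbb R^d$. Since $\tau=1$,

$$\theta_T=-\eta T\bar g+W,$$

where $W$ is centred with covariance $(1-q)\Sigma+\eta^2Ts^2I\succeq\Sigma/2$. Rosenthal's inequality gives $\mathbb E|W|^4\le C$.

**Two datasets.** Take $\zeta=\sqrt\omega/2\le\frac18$ and $x_i=y_i/\max\{1,|y_i|\}$. Let $c_1\in(0,1)$ be a constant chosen below.

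- *Dataset I.* Take $N=\lfloor n/2\rfloor$ and $k=\min\{r,N,\lfloor c_1d\rfloor\}$. The gradients are $\pm x_1,\dots,\pm x_N$, with one zero if $n$ is odd. Put $b=1$.
- *Dataset II*, used when $\eta T\ge1$. Take $N=\lceil n/(\eta T)\rceil$ and $k=1$. The gradients are $x_1,\dots,x_N$ and $n-N$ zeros. Put $b=\eta TN/n\ge1$.

In both cases, replacing one $y_i$ takes at most four neighbouring moves. By group privacy, the algorithm is $(4\varepsilon,32\delta)$-DP as a function of $y$.

**A good event.** Let $A$ be the matrix with columns $u_1,\dots,u_k$. Call $i$ typical if $\frac12\le|u_{j(i)}|\le2$ and $|z_i|\le2$. Let $\mathcal G$ be the event that:

- $\|A\|_{\rm op}\le3$;
- $\frac1N\sum_i|z_i|^2\le4$;
- at most $N/200$ indices are atypical.

Since $k\le d$, the standard bound for Gaussian matrices shows that the first condition fails with probability at most $e^{-d/2}$. Markov's inequality handles the other two. So $\mathbb P(\mathcal G)\ge\frac12$ once $d$ exceeds an absolute constant.

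A typical index has $\langle y_i,u_{j(i)}\rangle\ge\frac18$ and $|y_i|\le\frac94$, hence $\langle x_i,u_{j(i)}\rangle\ge\frac1{18}$. On $\mathcal G$, every index has $\langle x_i,u_{j(i)}\rangle\ge-3$. Therefore, on $\mathcal G$,

$$\frac1N\sum_i\langle x_i,u_{j(i)}\rangle\ge\frac1{25}.\tag{7}$$

Each $x_i$ lies within $\zeta|z_i|$ of the span of the $u_j$. On $\mathcal G$, the trace of $\Sigma$ on the orthogonal complement of this span is thus at most $4\zeta^2=\omega$. The noise then has rank $r$ up to $\omega$, and the accuracy guarantee of the algorithm applies.

**SGD aligns with the clusters.** Fix a draw in $\mathcal G$. In both datasets,

$$\mathbb E|A^\top\theta_T|^2\ge b^2/C,\qquad\mathbb E(1+|\theta_T|^2)^2\le Cb^4.$$

The second bound holds because $|\eta T\bar g|\le b$. For Dataset I, the first follows from $\operatorname{Cov}W\succeq\Sigma/2$, inequality (7) and Jensen's inequality. For Dataset II, it follows from (7) and $\eta T\bar g=\frac bN\sum_ix_i$.

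Let $\psi(\theta)=\theta/\sqrt{1+|\theta|^2}$ and $f=|A^\top\psi|^2$. By Cauchy–Schwarz and $\|A\|_{\rm op}\le3$,

$$\mathbb Ef(\theta_T)\ge\frac{\big(\mathbb E|A^\top\theta_T|^2\big)^2}{9\,\mathbb E(1+|\theta_T|^2)^2}\ge c_2,$$

where $c_2\in(0,1)$ is absolute and does not depend on $c_1$.

**A private output must align too.** On $\mathcal G$, the function $f$ and its first three derivatives are bounded by an absolute constant. If the constant $c$ of the theorem is small enough, the output $\hat\theta$ of the algorithm has $\mathbb Ef(\hat\theta)\ge c_2/2$ for every draw in $\mathcal G$. Put $V=\psi(\hat\theta)$. Averaging over the draw gives

$$\sum_j\mathbb E\langle V,u_j\rangle^2\ge c_2/4.$$

Choose $c_1=c_2/32$. For small enough $c$, the assumptions on $d$ and $\delta$ ensure that $\lfloor c_1d\rfloor\ge1$, and that the first and last terms in Lemma 2 are each at most $c_2/16$. Hence, for an absolute $c_3>0$,

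$$N\varepsilon\ge c_3\sqrt{\omega dk}.\tag{8}$$

**Conclusion.** Consider Dataset I. If $k=r$ or $k=\lfloor c_1d\rfloor$, then $k\ge c_1r/2$. If $k=N$, then (8) gives $N\ge c_3^2\omega d/\varepsilon^2$. In every case $n\ge c_4\,\omega\sqrt{dr}/\varepsilon$ for an absolute $c_4>0$. This already proves the theorem when $\eta T<1$.

When $\eta T\ge1$, consider also Dataset II. Inequality (8) and $d\ge1/(c\omega)$ give $N\ge2$, and so $N\le2n/(\eta T)$. Using (8) again,

$$n\ge\frac{c_3}2\,\frac{\eta T\sqrt{\omega d}}\varepsilon.$$

Averaging the two lower bounds on $n$ completes the proof. ∎
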